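\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Limits on the Compression of Quantum Examples:\\
Linear Functions Need Nearly Quadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum examples of a linear function on $n$ bits are very compressible.
If their distribution is known, any number of them can be merged, one at a
time and without loss, into $n$ qubits. We ask how many qubits a learner
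must keep when the distribution is unknown, and show that the answer is
nearly quadratic. Every distribution-free PAC learner that reads $m$ quantum
examples, with a memory of size $S$ of which $Q$ qubits are quantum, satisfies
$S=\Omega(n^2)$ or $(Q+n)\log(2m)=\Omega(n^2)$. Thus polynomially many examples
require $\Omega(n^2/\log n)$ qubits, and $O(n)$ qubits require exponentially
many examples. Earlier superlinear memory bounds for this problem assume
classical examples. Our main tool is a sequential PAC Nayak bound, in which
$S$ qubits of memory are worth only $O(S/n+1)$ bits about the target. We also
show that, under smooth distributions, the sample complexity of learners with
small memory equals the smoothness parameter up to factors polynomial in $n$.
\end{abstract}

\section*{Introduction}

A learner in Valiant's \emph{probably approximately correct} (PAC)
model~\cite{valiant} has to succeed without being told the distribution of
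its data. Bshouty and Jackson~\cite{bj} replaced each labelled example by a
superposition of labelled examples, and linear functions soon became the
standard illustration of what this allows. Under the uniform distribution,
one quantum example reveals the target with probability $1/2$~\cite{bv}.
Caro~\cite{caro} extended this advantage to product distributions.

Angrisani, Coyle and Kashefi~\cite{ack} approached such advantages through
data compression, counting qubits as well as examples. From an approximate
version of Nayak's bound~\cite{nayak} they deduced that $\Theta(n)$ qubits of
data are necessary and sufficient for linear functions. The sufficiency rests
on algorithms designed for particular distributions. This suggests a question:
\emph{can a learner that does not know the distribution compress its quantum
examples, as they arrive, into $O(n)$ qubits?}

For classical examples the corresponding question is settled. Raz~\cite{raz}
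proved that a learner needs $\Omega(n^2)$ bits or exponentially many examples.
Liu, Raz and Zhan~\cite{lrz} allowed a small linear number of qubits in
addition, and Hamoudi, Magniez, Vidick and Wu~\cite{hmvw} recently allowed the
whole memory to be quantum. All three use the uniform distribution, under which
quantum examples make the problem easy. Arunachalam and de Wolf~\cite{adw}
showed that quantum examples save only a constant factor in distribution-free
sample complexity, but their bound says nothing about memory.

Quantum examples from a random subset resemble Haar-random states~\cite{jmw,gb},
and a learner with no quantum memory cannot tell those from mixed
states~\cite{cchl}. For such a learner our question reduces to Raz's theorem.
This reduction fails once the learner can store a single example, because a
swap test then detects purity. To our knowledge, no superlinear memory bound
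was known beyond that point.

\subsection{Our contribution}

First, we prove a sequential PAC Nayak bound (Lemma~\ref{lem:main}).

Second, we answer the question in the negative (Theorem~\ref{thm:main}), for
arbitrary hypotheses and all fixed $\epsilon<1/2$ and $\delta<1$. With
polynomially many quantum examples the memory must be $\Omega(n^2/\log n)$.
If its quantum part is $o(n^2/\log n)$, it must be $\Omega(n^2)$, which matches
Gaussian elimination on measured examples. For fully quantum memory we leave
the remaining logarithmic factor open.

Third, we return to the two families of distributions studied in~\cite{ack}.
Linear memory suffices under Zipf's law on $\{0,1\}^n$ with any unknown
ranking. Under $\eta$-smooth distributions, a learner with small memory needs
$\Omega(\eta/n)$ examples, and $O(\eta n\log n)$ suffice.

We build on the plan of~\cite{hmvw}, which in turn develops~\cite{raz}: describe
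the learner by a few hidden equations, count the systems from which no equation
can be forgotten, and show that those systems are rarely reached. Our hidden
system also contains coherent copies of the example. These must eventually be
turned into equations, and those equations must still be unpredictable. For
this reason we cannot replace the memory by an arbitrary optimal state, as is
done in~\cite{hmvw}. Instead we forget by a slow unitary rotation. The rotation
almost conserves both the learner's success probability and a penalty that
measures proximity to the exceptional systems.

\section{Preliminaries}

\noindent\textbf{Quantum examples.}
Logarithms are binary and $d=2^n$. For $z\in\F^n$ let $c_z(x)=z\cdot x$.
A quantum example under a distribution $D$ is
\[
 \ket{\psi_{D,z}}=\sum_x\sqrt{D(x)}\,\ket{x,\,z\cdot x}.
\]
The error of a hypothesis $h:\F^n\to\F$ is
$\ell_D(c_z,h)=\Pr_{x\sim D}[h(x)\ne c_z(x)]$. An $(\epsilon,\delta)$-PAC
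learner for a family of distributions achieves error at most $\epsilon$ with
probability at least $1-\delta$, for every $z$ and every $D$ in the family.

We regard $e=(x,b)\in\Omega:=\F^{n+1}$ as the equation $z\cdot x=b$, and call
$x$ its \emph{mask}. Put $\chi_z(e)=(-1)^{z\cdot x+b}$. Let $\Pi_z$ be the
projector in $\C^\Omega$ onto the $d$ equations satisfied by $z$, so that
$2\Pi_z$ is multiplication by $1+\chi_z$. For $e\in\Omega^r$ and $y\in\F^r$
write $e[y]=\sum_jy_je_j$. Orthogonality of characters gives Parseval's
identity: for operators $V_z$ and a nonempty $F\subseteq\F^n$,
\begin{equation}\label{eq:parseval}
 \sum_{u\in\Omega}\widehat V(u)^\dagger\widehat V(u)
 =\frac{2d}{|F|}\,\E_{z\in F}V_z^\dagger V_z,
 \qquad \widehat V(u):=\E_{z\in F}\chi_z(u)V_z.
\end{equation}
Functions are identified with diagonal operators, and scalars with multiples
of the identity. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$
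for the Hilbert--Schmidt norm.

\smallskip
\noindent\textbf{Sequential compression.}
An \emph{$(S,Q,m)$-compressor} has a memory $\M$ consisting of $Q$ qubits and
$S-Q$ classical bits, in a fixed initial state. At step $t=1,\dots,m$ it applies
a channel $\Phi_t$ from $\M\otimes\C^\Omega$ to $\M$ to its memory and the next
example. Each channel measures the classical bits of its input and output in
the computational basis. The channels are otherwise arbitrary, so time and
workspace within a step are free. An \emph{$(S,Q,m)$-learner} is a compressor
followed by a POVM $\{M_h\}$ that outputs a hypothesis.

\smallskip
\noindent\textbf{Random subset states.}
We use the following result of Jeronimo, Magrafta and Wu. A similar one was
obtained independently in~\cite{gb}.

\begin{lemma}[\cite{jmw}]\label{lem:subset}
Let $A$ be a uniformly random $s$-element subset of $[d]$, let
$\ket A=s^{-1/2}\sum_{x\in A}\ket x$, and let $\ket\psi\in\C^d$ be
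Haar-random. The trace distance between $\E(\ket A\bra A)^{\otimes m}$ and
$\E(\ket\psi\bra\psi)^{\otimes m}$ is $O(m^2/d+m/\sqrt s+sm/d)$.
\end{lemma}

\section*{Results}

Nayak's bound says that $S$ qubits multiply the probability of a correct guess
by at most $2^S$. When the qubits are filled sequentially from random examples,
the exponent drops to $O(S/n+1)$.

\begin{lemma}[Sequential PAC Nayak bound]\label{lem:main}
There is a constant $c>0$ such that the following holds for all sufficiently
large $n$. Consider an $(S,Q,m)$-compressor with
\begin{equation}\label{eq:regime}
 S\le cn^2\qquad\text{and}\qquad(Q+n)\log(2m)\le cn^2.
\end{equation}
Draw $z$ uniformly, and give the compressor $m$ copies of one Haar-random unit
vector in the range of $\Pi_z$. Let $\rho$ be its final memory. If the operators
$0\le T_z\le1$ satisfy $\E_zT_z\le\mu$, then
\[
 \E\tr(T_z\rho)\le2^{22S/n+14}\mu+2^{-n/100}.
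\]
\end{lemma}

For instance, guessing $z$ within Hamming distance $\beta n\le n/2$ corresponds
to $\mu=2^{-n(1-H(\beta))}$, where $H(\beta)$ is the binary entropy.

\begin{proof}
We may assume that $\mu\le1$ and that each $T_z$ is block diagonal in the
classical memory. Set
\[
 B=2^{n/100},\qquad k=\lceil2Q/n\rceil,\qquad K=\lceil4S/n\rceil+8k+4.
\]
Then $K+k\le22S/n+14$. For small $c$ and large $n$, \eqref{eq:regime} gives
\begin{equation}\label{eq:B}
 2(2+4m^2)^{k+1}\le B,\qquad4^{K+k+1}\le B.
\end{equation}

\emph{Step 1: hidden copies.}
Let $g\in\C^\Omega$ have independent standard complex Gaussian entries, and put
$\psi=\Pi_zg/\sqrt d$. Its direction is Haar-random and independent of its
length, and
\begin{equation}\label{eq:moments}
 1\le\E\|\psi\|^{2j}=\prod_{i=0}^{j-1}(1+i/d)\le2\qquad(j\le m).
\end{equation}
Write the Kraus operators of $\Phi_{t+1}$ as $\sum_eN_{\kappa,e}\otimes\bra e$,
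so that $\sum_\kappa N_{\kappa,e}^\dagger N_{\kappa,e'}=\delta_{ee'}$. With
$N_\kappa(\psi)=\sum_e\psi_eN_{\kappa,e}$, define the acceptance operators
\[
 P^m_z(\psi)=T_z,\qquad
 P^t_z(\psi)=\sum_\kappa N_\kappa(\psi)^\dagger P^{t+1}_z(\psi)N_\kappa(\psi).
\]
By homogeneity and \eqref{eq:moments}, it suffices to bound
$\E_z\E_gP^0_z(\psi)$.

Let $\Sym^r$ be the symmetric subspace of $(\C^\Omega)^{\otimes r}$. We call
the $r$ tensor factors \emph{slots}. A vector
$v=\sum_{e\in\Omega^r}v_e\otimes\ket e$ in $\M\otimes\Sym^r$ defines the
polynomial $v(g)=(r!)^{-1/2}\sum_ev_eg_{e_1}\cdots g_{e_r}$, with
$\E\|v(g)\|^2=\|v\|^2$. It describes a memory prepared from $r$ hidden copies
of the example. Define Hermitian operators on $\M\otimes\Sym^r$ by
\begin{equation}\label{eq:H}
 \bra vH^t_{z,r}\ket v
 =2^r\,\E_g\big[v(\Pi_zg)^\dagger P^t_z(\psi)\,v(\Pi_zg)\big],
 \qquad H^t_{F,r}=\E_{z\in F}H^t_{z,r},
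\end{equation}
where $F\subseteq\F^n$ is a nonempty affine subspace. The equations of $F$ are
the hidden equations. By Lemma~\ref{lem:wick}, $\|H^t_{z,r}\|\le2(2+4m^2)^r$.

Let $a_e^\dagger$ be the creation operator, which multiplies $v(g)$ by $g_e$,
and put $C_\kappa=(2d)^{-1/2}\sum_eN_{\kappa,e}\otimes a_e^\dagger$. The
definitions give
\begin{equation}\label{eq:step}
 H^t_{F,r}=\sum_\kappa C_\kappa^\dagger H^{t+1}_{F,r+1}C_\kappa.
\end{equation}
For a symmetric function $f$ on $\Omega^{r+1}$, the operator
$\sum_\kappa C_\kappa^\dagger fC_\kappa=(2d)^{-1}\sum_ua_ufa_u^\dagger$ is
multiplication by
\begin{equation}\label{eq:diag}
 e\longmapsto\E_{u\in\Omega}f(e,u)+\frac1{2d}\sum_{j=1}^rf(e,e_j).
\end{equation}

\emph{Step 2: a penalty.}
For $0\le t\le m$, $r\le k$ and $K\le s\le K+k$, Lemma~\ref{lem:forget}
provides at most $2^Sd^{2k+s/4}$ \emph{exceptional} affine subspaces of
codimension $s$. They depend only on the operators $H^t_{z,r}$. Let $\mathcal E$
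be the union of these families. Write $V_F$ for the space of masks of the
equations that hold on $F$. For a linear subspace $V\subseteq\F^n$, set
\[
 Y(V)=\sum_{G\in\mathcal E}d^{-(\dim V_G-\dim(V\cap V_G))/2}.
\]
There are at most $B^3$ triples $(t,r,s)$, so the choice of $K$ gives
\begin{equation}\label{eq:Y0}
 Y(\{0\})\le B^3\,2^Sd^{2k-K/4}\le B^3/d.
\end{equation}
For $e\in\Omega^r$, let $V$ be spanned by $V_F$ and the masks of
$e_1,\dots,e_r$, and define
\[
 p_F(e)=\begin{cases}
 \min\{1,Y(V)\}&\text{if }\dim V=\codim F+r,\\
 1&\text{otherwise.}
 \end{cases}
\]
The penalty $p_F$ is symmetric. It does not decrease when $F$ shrinks or when a
slot is appended, and it equals $1$ everywhere if $F\in\mathcal E$. We claim
that, when $\codim F+r\le K+2k+1$,
\begin{equation}\label{eq:increment}
 \E_{u\in\Omega}\big[p_F(e,u)-p_F(e)\big]\le B^2/\sqrt d.
\end{equation}
This is clear if $p_F(e)=1$, so suppose $p_F(e)<1$. The mask $x$ of $u$ lies in
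$V$ with probability at most $B/d$. Adding $x$ to $V$ raises
$\dim(V\cap V_G)$ by at most one, and only if $x\in V+V_G$, an event of
probability at most $B^{3/2}/d$. The expected increase is therefore at most
$B/d+Y(V)B^{3/2}/\sqrt d$, which proves \eqref{eq:increment}.

Call a symmetric function $p:\Omega^r\to[0,1]$ \emph{stable} if, for each
$A\subseteq[r]$, there is a function $p_A$ such that
\begin{equation}\label{eq:stable}
 \E_{e_A}\big(p(e)-p_A(e_{A^c})\big)^2\le nB^2/\sqrt d
 \qquad\text{for every }e_{A^c}.
\end{equation}
Appending the slots of $A$ one by one in \eqref{eq:increment} shows that $p_F$
is stable whenever $\codim F\le K+k$ and $r\le k+1$.

\emph{Step 3: backward induction.}
Put $q_t=2^{K+k}\mu+(m-t)B^{-2}$. We prove that
\begin{equation}\label{eq:induction}
 H^t_{F,r}\le q_t+Bp_F\qquad\text{whenever }\codim F<K\text{ and }r\le k.
\end{equation}
For $t=m$ this holds because
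$H^m_{F,r}=\E_{z\in F}T_z\otimes(2\Pi_z)^{\otimes r}\le2^{K+k}\mu$.
Assume it for $t+1$.

We first extend it to the codimensions $s=K,\dots,K+k$, in this order. If $F$
is exceptional, then $H^{t+1}_{F,r}\le B=Bp_F$. Otherwise we apply
Lemma~\ref{lem:forget} with $p=p_F$, using $p_{F'}\le p_F$ for $F'\supset F$.
Each codimension costs $2B^{-3}$. With $q=q_{t+1}+2(k+1)B^{-3}$ we obtain
\begin{equation}\label{eq:extended}
 H^{t+1}_{F,r}\le q+Bp_F\qquad(\codim F\le K+k,\ r\le k).
\end{equation}

Next let $\codim F<K$ and $r=k+1$. We check hypothesis \eqref{eq:retire} of
Lemma~\ref{lem:retire} with $p=p_F$. Fix a nonempty $R\subseteq[r]$ and values
$e_R$. If their masks are linearly dependent modulo $V_F$, then
$p_F(e_R,\cdot)=1$, while the left side of \eqref{eq:retire} has norm at most
$B$. Otherwise the left side is $H^{t+1}_{F',r-|R|}$, where $F'$ is the set of
solutions of $e_R$ in $F$. Here $\codim F'\le K+k$ and
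$p_{F'}=p_F(e_R,\cdot)$, so \eqref{eq:extended} applies. Consequently
\[
 H^{t+1}_{F,r}\le q+B^{-3}+Bp_F\qquad(\codim F<K,\ r\le k+1).
\]

Insert this in \eqref{eq:step}, and use \eqref{eq:diag}, \eqref{eq:increment}
and $q+B^{-3}\le B$. For $r\le k$ we get
\[
 H^t_{F,r}\le q+B^{-3}+Bp_F+\frac{B^3}{\sqrt d}+\frac{kB}{d}
 \le q_{t+1}+(2k+4)B^{-3}+Bp_F\le q_t+Bp_F.
\]
This proves \eqref{eq:induction}. Finally take $t=r=0$ and $F=\F^n$. By
\eqref{eq:Y0} and $m\le\sqrt B$,
\[
 \E_z\E_gP^0_z(\psi)\le2^{K+k}\mu+mB^{-2}+B^4/d\le2^{K+k}\mu+B^{-1}.\qedhere
\]
\end{proof}

\subsection{Learning linear functions under an unknown distribution}

A Haar-random vector is not a quantum example, and a good hypothesis need not
be linear. The next proof deals with both points.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large. Let $z$ be uniform, and independently let $D$ be
the uniform distribution on a random subset of $\F^n$ of size
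$2^{\lfloor n/2\rfloor}$. The hypothesis $h$ of any $(S,Q,m)$-learner obeying
\eqref{eq:regime} satisfies
\[
 \E\big(1-2\ell_D(c_z,h)\big)^2\le2^{-n/200}.
\]
Hence, for fixed $\epsilon<1/2$ and $\delta<1$ and large $n$, every
distribution-free $(\epsilon,\delta)$-PAC learner for linear functions from
quantum examples has
\[
 S>cn^2\qquad\text{or}\qquad(Q+n)\log(2m)>cn^2.
\]
\end{theorem}

\begin{proof}
Take two further examples and measure them in the computational basis, with
outcomes $(x,b)$ and $(x',b')$. The quantity to be bounded is the expectation of
$(-1)^{h(x)+b+h(x')+b'}$. Apply Lemma~\ref{lem:subset} to $m+2$ copies, followed
by the isometry $\ket x\mapsto\ket{x,z\cdot x}$. Up to an error $O(m2^{-n/4})$,
we may replace the examples by copies of a Haar-random vector in the range of
$\Pi_z$.

For a Haar-random $\psi\in\C^d$, let $\omega_j=\E(\ket\psi\bra\psi)^{\otimes j}$,
which is the normalized projector onto the symmetric subspace. If
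$\mathcal N_x$ counts the factors equal to $x$, then contracting the last
factor gives
\[
 \bra x\omega_{j+1}\ket x=\frac{1+\mathcal N_x}{d+j}\,\omega_j
 \ge\frac{d}{d+j}\cdot\frac{\omega_j}{d}.
\]
Using this twice, we may take $x$ and $x'$ to be uniform and independent of
everything else, with a further error $O(m/d)$. The expectation becomes
$\E\,\widehat h(z)^2$, where $\widehat h(z)=\E_x(-1)^{h(x)+z\cdot x}$.

Put $T_z=\sum_h\widehat h(z)^2M_h$. Since $\sum_z\widehat h(z)^2=1$,
Lemma~\ref{lem:main} applies with $\mu=2^{-n}$. By \eqref{eq:B} we have
$m\le2^{n/200}$, and the total is at most
\[
 2^{22cn+14-n}+2^{-n/100}+O(m2^{-n/4})\le2^{-n/200}.
\]
A PAC learner would make this expectation at least
$(1-\delta)(1-2\epsilon)^2$.
\end{proof}

Gaussian elimination on $O((n+\log(1/\delta))/\epsilon)$ measured examples uses
$O(n^2)$ bits. Testing all $2^n$ candidates in turn uses $O(n)$ bits and, for
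fixed $\epsilon$ and $\delta$, $2^{O(n)}$ examples. By Theorem~\ref{thm:main},
quantum examples and quantum memory together save at most a factor $O(\log n)$
in the memory of the first method, and at most a constant factor in the
exponent of the second.

\subsection{Known distributions and Zipf's law}

We record two simple upper bounds for comparison. The first is an instance of
the standard conversion between covariant families of pure states with equal
Gram matrices (see, e.g., \cite{ms}).

\begin{proposition}
For each known $D$ and every $m$, there is an $(n,n,m)$-compressor from whose
memory $\ket{\psi_{D,z}}^{\otimes m}$ can be recovered exactly, for every $z$.
\end{proposition}

\begin{proof}
Let $\nu_t$ be the law of $\sum_{i\le t}b_ix_i$, where the $x_i\sim D$ and the
uniform bits $b_i$ are independent. Put
$\ket{\theta_{t,z}}=\sum_y\sqrt{\nu_t(y)}(-1)^{z\cdot y}\ket y$. Then
\[
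 \langle\theta_{t,z}|\theta_{t,z'}\rangle
 =\Pr_{x\sim D}[z\cdot x=z'\cdot x]^t
 =\langle\psi_{D,z}|\psi_{D,z'}\rangle^t.
\]
Families with the same Gram matrix are related by an isometry between their
spans. Hence channels independent of $z$ map
$\ket{\theta_{t,z}}\ket{\psi_{D,z}}$ to $\ket{\theta_{t+1,z}}$, and
$\ket{\theta_{m,z}}$ to $\ket{\psi_{D,z}}^{\otimes m}$.
\end{proof}

\begin{proposition}
Suppose $D$ gives the point of rank $j\in[d]$ probability proportional to $1/j$,
for an unknown ranking of $\F^n$. Then linear functions can be
$(\epsilon,\delta)$-PAC learned with $n+O(1)$ classical bits and
$\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ quantum examples.
\end{proposition}

\begin{proof}
Measuring an example in the Hadamard basis returns $(z,1)$ with probability
$(\sum_x\sqrt{D(x)})^2/(2d)\ge1/(2n+2)$. Generate
$N=\lceil(2n+2)\ln(2/\delta)\rceil$ candidates in this way, one at a time. Check
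each against $\lceil\epsilon^{-1}\ln(2N/\delta)\rceil$ measured examples, and
keep the first that makes no mistake. With probability at least $1-\delta$, the
target occurs and no candidate of error above $\epsilon$ passes.
\end{proof}

\subsection{Learning under smooth distributions}

Call $D$ \emph{$\eta$-smooth} if $D(x)\le\eta D(x')$ whenever $x$ and $x'$
differ in one coordinate. This is the assumption used for linear functions
in~\cite{ack}.

\begin{theorem}
Fix $0\le\epsilon<1/2$ and $0<\delta<1$. There is $c'>0$ such that, for large
$n$ and $2\le\eta\le2^{c'n}$, the following holds for $(\epsilon,\delta)$-PAC
learning of linear functions under an unknown $\eta$-smooth distribution.
\begin{enumerate}
\item $O(\eta n\log n)$ quantum examples and $O(n)$ classical bits suffice.
\item Every learner with $S\le c'n^2/\log\eta$ needs $m\ge c'\eta/n$ quantum
examples.
\end{enumerate}
\end{theorem}

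\begin{proof}
The first claim follows from a majority vote, as in~\cite{caro}. Measure the
Pauli $X$ operator on qubit $i$, tensored with $\ket-\bra-$ on the label. If
$x^i$ denotes $x$ with bit $i$ flipped, the outcome has mean
$\frac12(-1)^{z_i}\sum_x\sqrt{D(x)D(x^i)}$, of modulus at least
$1/(2\sqrt\eta)$. By Hoeffding's inequality, the sign of a sum of
$\lceil8\eta\ln(n/\delta)\rceil$ outcomes determines $z_i$ except with
probability $\delta/n$. We treat the coordinates in turn, using one counter.

For the second claim, suppose $1\le m<c'\eta/n$. Then \eqref{eq:regime} holds
if $c'\le c/2$. Given any $D$, obtain $D'$ by flipping each bit independently
with probability $1/(1+\eta)$. The distribution $D'$ is $\eta$-smooth and
satisfies $D'\ge(1-n/\eta)D$. So the two distributions are within total
variation distance $c'$, and their $m$-fold quantum examples are within trace
distance $\sqrt{mn/\eta}\le\sqrt{c'}$. The learner is therefore a
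distribution-free $(\epsilon+c',\delta+\sqrt{c'})$-PAC learner. For small $c'$
this contradicts Theorem~\ref{thm:main}.
\end{proof}

\appendix

This appendix proves the lemmata behind Lemma~\ref{lem:main}. We keep the
notation of its proof, and set
\[
 \lambda=B^{-4},\qquad\tau=\frac{\pi}{2\lambda}\le2B^4.
\]
Recall that $d=B^{100}$ and that $n$ is large. The first two lemmata describe
how the operators $H^t_{z,r}$ act on the slots.

\begin{lemma}[Partial transposes]\label{lem:transpose}
Let $Z$ act on $\mathcal H\otimes\C^N$, and let $W=Z^{\mathsf T}/N$, where
$\mathsf T$ transposes the second factor. For every function $f$ on $[N]$,
\[
 \sum_e\bra eW^\dagger W\ket e\le\|Z\|^2/N,\qquad
 \|Wf\|\le\|Z\|\big(\E_e|f(e)|^2\big)^{1/2}.
\]
In particular $\|W\|\le\|Z\|$.
\end{lemma}

\begin{proof}
With $Z_{ee'}=\bra eZ\ket{e'}$, the first sum is
$N^{-2}\sum_{e,e'}Z_{ee'}^\dagger Z_{ee'}
=N^{-2}\sum_{e'}\bra{e'}Z^\dagger Z\ket{e'}\le\|Z\|^2/N$.
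Each term is positive, so $\|W\ket e\|\le\|Z\|/\sqrt N$. Thus
$\|Wfv\|\le\|Z\|N^{-1/2}\sum_e|f(e)|\,\|v_e\|$, and Cauchy--Schwarz finishes
the proof.
\end{proof}

\begin{lemma}[Action on the slots]\label{lem:wick}
Fix $t$ and $z$. For each $a$ there is a Hermitian operator $Z_{z,a}$ on
$\M\otimes(\C^\Omega)^{\otimes a}$, of norm at most $2(4m^2)^a$, invariant under
permutations of the slots and block diagonal in the classical memory, with the
following property. Let $W_{z,A}$ be $(2d)^{-|A|}Z_{z,|A|}^{\mathsf T}$, acting
on $\M$ and the slots in $A$. Then $H^t_{z,r}$ is the restriction to
$\M\otimes\Sym^r$ of
\begin{equation}\label{eq:wick}
 \sum_{A\subseteq[r]}W_{z,A}\prod_{j\notin A}\big(1+\chi_z(e_j)\big).
\end{equation}
The norms of the terms sum to at most $2(2+4m^2)^r$. If $r\le k+1$ and $p$ is
stable, the norms of their commutators with $p$ sum to at most $B^{-22}$.
\end{lemma}

\begin{proof}
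Let $l=m-t$. Composing the adjoints of the remaining channels gives
$P^t_z(\psi)=\bra{\psi^{\otimes l}}O\ket{\psi^{\otimes l}}$ for an operator
$0\le O\le1$ that is block diagonal in the classical memory. We may compress
$O$ to $\M\otimes\Sym^l$.

Apply Wick's formula to \eqref{eq:H}. If $a$ variables of $v$ are paired with
variables of $P^t_z$, then so are $a$ variables of $v^\dagger$, and the other
$r-a$ pair $v$ with $v^\dagger$. After the normalization $1/r!$, the number of
choices is
\[
 \frac1{r!}\binom ra^2(r-a)!\left(\frac{l!}{(l-a)!}\right)^2
 =\binom ra\frac1{a!}\left(\frac{l!}{(l-a)!}\right)^2.
\]
Each pairing inserts $\Pi_z$. The $2a$ pairings with $P^t_z$ contribute a factor
$d^{-a}$. They join the indices of $v$ to bra indices of $O$, and those of
$v^\dagger$ to ket indices, which is a partial transpose. This gives
\eqref{eq:wick} with
\[
 Z_{z,a}=\frac{4^a}{a!}\left(\frac{l!}{(l-a)!}\right)^2\Pi_z^{\otimes a}\,
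 \E_g\big[\bra{\psi^{\otimes(l-a)}}O\ket{\psi^{\otimes(l-a)}}\big]\,
 \Pi_z^{\otimes a}
\]
for $a\le l$, and $Z_{z,a}=0$ otherwise. The norm bounds follow from
\eqref{eq:moments} and Lemma~\ref{lem:transpose}.

The term indexed by $A$ is block diagonal in $e_{A^c}$, so it commutes with the
function $p_A$ of \eqref{eq:stable}. Apply Lemma~\ref{lem:transpose} in each
block with $f=p-p_A$. Summing over $A$, the commutators have total norm at most
$2B(nB^2/\sqrt d)^{1/2}\le B^{-22}$.
\end{proof}

The next two lemmata are general. The first says that a slow rotation almost
preserves an operator inequality.

\begin{lemma}[Slow rotation]\label{lem:rotate}
Let $H'=H\oplus H_1$, $p'=p\oplus p_1$ and $J$ be Hermitian operators on
$\mathcal H\oplus\mathcal H_1$. Suppose that $[J,p']=0$,
$\|[H',p']\|\le B^{-22}$ and $H_1\le q+Bp_1$. Let $\Gamma$ be the compression
of $\U=e^{-i\tau(H'+\lambda J)}$ to $\mathcal H$. Then $\Delta=H-q-Bp$
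satisfies
\[
 \Delta\le\Gamma^\dagger\Delta\Gamma+(2\|J\|+1)B^{-4}.
\]
\end{lemma}

\begin{proof}
The evolution conserves $H'+\lambda J$, so
$\|\U^\dagger H'\U-H'\|\le2\lambda\|J\|$. Also
$\|\U^\dagger p'\U-p'\|\le\tau B^{-22}$. Therefore $\Delta'=H'-q-Bp'$ satisfies
$\Delta'\le\U^\dagger\Delta'\U+(2\|J\|+1)B^{-4}$. Use $\Delta'\le\Delta\oplus0$
on the right, and compress to $\mathcal H$.
\end{proof}

To bound $\Gamma$ we expand the evolution at the first occurrence of each new
kind of interaction. The idea resembles the connected expansions of
multiparticle scattering theory~\cite{weinberg}.

\begin{lemma}[First occurrences]\label{lem:first}
Let $X_0(u)$ and finitely many $X_\alpha(u)$ be piecewise constant Hermitian
operators for $0\le u\le\theta$. Give each $\alpha$ a \emph{type} in a finite
lattice with least element $L_0$. Let $\U$ be the propagator of
$X_0+\sum_\alpha X_\alpha$, and let $\U_L$ be the propagator when only $X_0$ and
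the terms of type at most $L$ are kept. Then
\[
 \U(\theta,0)=\sum_{j\ge0}\ \sum_{\alpha_1,\dots,\alpha_j}(-i)^j
 \int_{0=u_0<u_1<\dots<u_j<\theta}\U_{L_j}(\theta,u_j)\,w_j\,du.
\]
The inner sum is over the sequences for which
$L_i=L_{i-1}\vee\mathrm{type}(\alpha_i)$ is strictly increasing, and
\[
 w_0=1,\qquad w_i=X_{\alpha_i}(u_i)\,\U_{L_{i-1}}(u_i,u_{i-1})\,w_{i-1}.
\]
\end{lemma}

\begin{proof}
Duhamel's formula gives
\[
 \U(\theta,u)=\U_L(\theta,u)-i\sum_{\mathrm{type}(\alpha)\not\le L}
 \int_u^\theta\U(\theta,u')X_\alpha(u')\,\U_L(u',u)\,du'.
\]
Apply it with $L=L_0$, then to the factor $\U(\theta,u')$ with $L=L_1$, and so
on. The process ends because the lattice is finite.
\end{proof}

We can now forget equations. The count below parallels the count of essential
systems in~\cite{hmvw}. The new point is that one exceptional family works for
all stable penalties.

\begin{lemma}[Forgetting an equation]\label{lem:forget}
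Fix $t$, $r\le k$ and $K\le s\le K+k$. Apart from at most $2^Sd^{2k+s/4}$
exceptions, every affine subspace $F$ of codimension $s$ has the following
property. For every stable $p$ and every $q\ge0$, if $H^t_{F',r}\le q+Bp$ for
all $F'\supset F$ of codimension $s-1$, then
\[
 H^t_{F,r}\le q+2B^{-3}+Bp.
\]
\end{lemma}

\begin{proof}
We omit $t$ and $r$, and put $\widehat H(u)=\E_z\chi_z(u)H_z$. List the linear
hyperplanes of $\F^s$ as $\Lambda_1,\dots,\Lambda_\nu$, where $\nu<2^s$. Attach
to each of them a flag qubit, with Pauli $X$ operator $\sigma_i$.

For any $f\in\Omega^s$, consider $\nu$ consecutive rounds of duration $\tau$.
In round $i$ the Hamiltonian is $X_0+\sum_{y\in\F^s\setminus\{0\}}X_y$, where
\[
 X_0=\widehat H(0)+\lambda\sigma_i,\qquad
 X_y=\begin{cases}
 \widehat H(f[y])&y\in\Lambda_i,\\
 \widehat H(f[y])\otimes\ket0\bra0_i&y\notin\Lambda_i.
 \end{cases}
\]
Let $\Gamma_f$ be the compression of the whole evolution to the all-zero flag
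state $\ket{\mathbf0}$. Flag $i$ is used only in round $i$, so
$\Gamma_f=\Gamma_{f,\nu}\cdots\Gamma_{f,1}$ is the product of the compressions
of the rounds.

We first show that $\Gamma_f$ is small for all but a few $f$. Apply
Lemma~\ref{lem:first} to the lattice of subspaces of $\F^s$, giving $X_y$ the
type $\{0,y\}$. If $L_j\ne\F^s$, then $L_j\subseteq\Lambda_i$ for some $i$. In
such a term flag $i$ is acted on only by
$e^{-i\tau\lambda\sigma_i}=-i\sigma_i$, so the term does not contribute to
$\Gamma_f$. There remain at most $2^{s^2}$ sequences $y_1,\dots,y_s$, each
integrated over a region of volume at most $(2^s\tau)^s$.

Let $f$ be uniform. The operator $\U_{L_{i-1}}w_{i-1}$ depends only on the
values $f[y]$ with $y\in L_{i-1}$, and $f[y_i]$ is uniform and independent of
them. By \eqref{eq:parseval}, the conditional expectation of $X_{y_i}^2$ is at
most $B^2/d$. Hence $\E_fw_s^\dagger w_s\le(B^2/d)^s$. Since
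$\dim(\M\otimes\Sym^r)\le2^Sd^{2k}$, we get
$\E_f\|w_s\ket{\mathbf0}\|_2^2\le2^Sd^{2k}(B^2/d)^s$. Minkowski's inequality
then gives
\[
 \sum_f\|\Gamma_f\|_2^2
 \le(2d)^s(4^s\tau)^{2s}\,2^Sd^{2k}(B^2/d)^s\le2^Sd^{2k}B^{13s}.
\]
So at most $2^Sd^{2k}B^{13s+4}\le2^Sd^{2k+s/4}$ tuples have
$\|\Gamma_f\|^2>B^{-4}$. Call $F$ exceptional if it is the solution set of one
of them.

Now let $F$ be a non-exceptional subspace of codimension $s$, defined by
$f\in\Omega^s$. Then $\sum_y\widehat H(f[y])=H_F$, and
$\sum_{y\in\Lambda_i}\widehat H(f[y])=H_{F'}$ for some $F'\supset F$ of
codimension $s-1$. Thus round $i$ has Hamiltonian
$(H_F\oplus H_{F'})+\lambda\sigma_i$. By Lemma~\ref{lem:wick}, we can apply
Lemma~\ref{lem:rotate} with $p'=p\oplus p$. For $\Delta=H_F-q-Bp$ it gives
$\Delta\le\Gamma_{f,i}^\dagger\Delta\Gamma_{f,i}+3B^{-4}$. Iterating over the
rounds and using $\Delta\le B$, we conclude that
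\[
 \Delta\le B\|\Gamma_f\|^2+3\cdot2^sB^{-4}\le2B^{-3}.\qedhere
\]
\end{proof}

Finally, we turn hidden copies into equations. Informally, a slot matters
coherently only if it is highly entangled with the memory, and $Q$ qubits
cannot be highly entangled with $k+1$ slots.

\begin{lemma}[Retiring slots]\label{lem:retire}
Fix $t$. Let $r=k+1$, $\codim F<K$ and $q\ge0$, and let $p$ be stable. Suppose
that, for all nonempty $R\subseteq[r]$ and all $e_R\in\Omega^R$,
\begin{equation}\label{eq:retire}
 \E_{z\in F}\Big[\prod_{j\in R}\big(1+\chi_z(e_j)\big)\,H^t_{z,r-|R|}\Big]
 \le q+Bp(e_R,\cdot).
\end{equation}
Then $H^t_{F,r}\le q+B^{-3}+Bp$.
\end{lemma}

\begin{proof}
Attach a flag qubit to each slot. Put $J=\sum_j\sigma_j$ and
\[
 H'=\E_{z\in F}\sum_{A\subseteq[r]}W_{z,A}
 \prod_{j\notin A}\big(1+\chi_z(e_j)\big)\otimes\ket0\bra0_A,
\]
where $\ket0\bra0_A$ requires the flags in $A$ to be zero. The operators $H'$,
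$J$ and $p$ preserve $\M\otimes\Sym^r(\C^\Omega\otimes\C^2)$. Both $H'$ and $p$
are block diagonal in the set $R$ of flags equal to one and in the values
$e_R$. The component of a symmetric vector in such a block is symmetric in the
other slots. On it, $H'$ acts as $H^t_{F,r}$ if $R=\emptyset$, and as the left
side of \eqref{eq:retire} otherwise. Lemmata~\ref{lem:wick}
and~\ref{lem:rotate} therefore give
\[
 H^t_{F,r}-q-Bp\le B\|\Gamma\|^2+(2r+1)B^{-4},\qquad
 \Gamma=\bra{\mathbf0}e^{-i\tau(H'+\lambda J)}\ket{\mathbf0}.
\]
It suffices to prove $\|\Gamma\|\le d^{-1/4}$, which we do on the full tensor
product of the slots. All operators are block diagonal in the classical memory,
so we fix its value and take $\dim\M=2^Q$.

Expanding the products writes $H'$ as a sum of $3^r$ Hermitian terms
\[
 X_{A,y}=\E_{z\in F}\chi_z(e[y])\,W_{z,A}\otimes\ket0\bra0_A,
\]
where $y\in\F^r$ vanishes on $A$. Types are pairs $(U,L)$, ordered by
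inclusion, where $U\subseteq[r]$ and $L$ is a subspace of $\F^r$ containing the
coordinate subspace $\F^U$. The type of $X_{A,y}$ is $(A,\F^A+\{0,y\})$. The
\emph{rank} of $(U,L)$ is $|U|+\dim L\le2r$.

Apply Lemma~\ref{lem:first} with $X_0=\lambda J$. If the final type of a term
has $U\ne[r]$, the flag of a slot outside $U$ is acted on only by
$e^{-i\tau\lambda\sigma_j}=-i\sigma_j$. Thus only terms of final rank $2r$
contribute to $\Gamma$.

Let $\mathcal A_{U,L}$ be the algebra of operators that are block diagonal in
$e_{U^c}$, with blocks depending only on the values $e[y]$ for
$y\in L\cap\F^{U^c}$. These algebras increase with the type, and
$\mathcal A_{U,L}$ contains $J$ and every term of type at most $(U,L)$. Let
$\E_{U,L}$ be the conditional expectation onto $\mathcal A_{U,L}$: it keeps the
diagonal blocks, and averages those with the same values $e[y]$. We claim that
if joining the type of $X=X_{A,y}$ to $(U,L)$ raises the rank by $b$, then
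\begin{equation}\label{eq:gain}
 \E_{U,L}(X^\dagger X)\le2^KB^2(2d)^{-b}.
\end{equation}

Put $A'=A\setminus U$, and let $y'$ be the part of $y$ outside $U$. Then
$X=\widehat V(e[y'])$ in the notation of \eqref{eq:parseval}, where
\[
 V_z=\chi_z(e[y-y'])\,W_{z,A}\otimes\ket0\bra0_A.
\]
By the last assertion of Lemma~\ref{lem:transpose}, applied to the slots in
$A\cap U$, the operator $V_z$ is $(2d)^{-|A'|}$ times the partial transpose on
$A'$ of an operator of norm at most $B$. The first assertion of that lemma and
\eqref{eq:parseval} now give
\[
 \sum_{u\in\Omega}\ \sum_{e_{A'}}
 \bra{e_{A'}}\widehat V(u)^\dagger\widehat V(u)\ket{e_{A'}}
 \le2^KB^2(2d)^{-|A'|}.
\]
The diagonal block of $X^\dagger X$ at $e_{U^c}$ is the summand with $u=e[y']$,
and all summands are positive. The join raises $\dim L$ by $b-|A'|$. So, in the
average defining $\E_{U,L}$, the pair $(e_{A'},e[y'])$ takes each value with
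probability at most $(2d)^{-(b-|A'|)}$. This proves \eqref{eq:gain}.

Let $\mathrm{tr}$ be the normalized partial trace over the slots. For
$w\in\mathcal A_{U,L}$ we have
$\mathrm{tr}(w^\dagger X^\dagger Xw)
=\mathrm{tr}(w^\dagger\E_{U,L}(X^\dagger X)w)$.
Applying \eqref{eq:gain} successively to a term of length $j$ and final rank
$2r$ yields $\mathrm{tr}(w_j^\dagger w_j)\le(2^KB^2)^j(2d)^{-2r}$. Hence
\[
 \|w_j\ket{\mathbf0}\|_2^2\le2^Q(2^KB^2)^j(2d)^{-r}.
\]
There are at most $3^{rj}$ sequences of length $j\le2r$, each integrated over a
region of volume at most $\tau^j$. Since $3^r\tau2^{K/2}B\le B^7$ and
$2^{Q/2}\le d^{k/4}$,
\[
 \|\Gamma\|\le2^{Q/2}(2d)^{-r/2}\sum_{j\le2r}B^{7j}
 \le2^{Q/2}d^{-r/4}\le d^{-1/4}.\qedhere
\]
\end{proof}

\end{document}
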